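# Tree Alignment Kernels Based on Branching Processes

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Shin's alignment kernels turn an edit distance into a positive definite kernel, provided that its traces are transitive. The less-constrained distance, that is, the tree alignment distance, is not transitive and was left as the one exception. This paper removes the exception. We count each alignment once for every binary bracketing of its lists of siblings. The resulting kernel is positive definite whenever the label kernel is, approximates the distance at the usual rate, and takes \(O(|x||y|)\) operations for trees of bounded degree. We then determine all the exponentially bounded weightings by vertex degrees that preserve positive definiteness: they correspond exactly to subcritical branching processes. The classification has a sharp threshold. In a natural family that penalizes a vertex with \(n\) children by about \(n^{-\alpha}\), the kernel is positive definite for every positive definite label kernel if \(\alpha\ge 3/2\), and for none on two or more labels if \(\alpha<3/2\).

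**key words:** edit distance, kernel, tree alignment, branching process, moment problem

## 1. Introduction

An edit distance \(d\) is a minimum of costs \(\gamma(\tau)\) over traces \(\tau\), the partial matchings realized by edit paths. Since \(e^{-\lambda d}\) need not be positive definite, Shin [1] replaced the minimum by a soft minimum and obtained the alignment kernel \(\sum_\tau e^{-\lambda\gamma(\tau)}\). His main result is the following.

**Theorem 1** ([1]): The alignment kernel is positive definite if \(e^{-\lambda\gamma}\) is positive definite on the non-null labels and the family of traces is transitive.

Transitivity means that two traces compose to a trace whenever the image of the first is the domain of the second. It holds for five of the six distances surveyed in [1]. The sixth is the less-constrained distance, which is the tree alignment distance of Jiang, Wang and Zhang ([2], [3]) and a standard tool for comparing RNA structures. Its traces are the matchings realized inside a common supertree. To see the difficulty, consider
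\[
x=r(p(a,b),c),\qquad y=r(a,b,c),\qquad z=r(a,q(b,c)).
\]
The identity on \(\{r,a,b,c\}\) is a trace from \(x\) to \(y\) and from \(y\) to \(z\). It is not a trace from \(x\) to \(z\), because no tree can group \(a\) with \(b\) and also \(b\) with \(c\). From such a triple, Shin obtained an indefinite Gram matrix.

The known theory does not repair this. The same class of traces is the exception among mapping-counting kernels ([3], [4]), and transitivity is necessary for a mapping kernel to be positive definite for all base kernels ([5]). Chauve et al. [6] showed how to compute the sum over traces, but did not address its definiteness. For time warping, which is also non-transitive, a stronger hypothesis on the label kernel suffices ([7]), and Tanaka has proved that hypothesis necessary (see [8, Sect. 8]). For tree alignment with two or more labels, no such hypothesis can help (Appendix).

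Shin also points out that one trace is usually realized by several supertrees ([1, Appendix A]). His kernel discards this multiplicity. We ask whether it can be put to use: *which ways of counting the supertrees give a positive definite kernel?*

Our first contribution is an explicit answer. A list of \(n\) siblings has \(C_{n-1}\) binary bracketings, where \(C_0,C_1,C_2,\ldots=1,1,2,5,\ldots\) are the Catalan numbers. We prove that
\[
K(x,y)=\sum_{\text{alignments }\sigma}\ \Bigl(\prod_{\text{nonempty sibling lists }\ell\text{ of }\sigma}C_{|\ell|-1}\Bigr)e^{-\lambda\gamma(\sigma)} \tag{1}
\]
is positive definite under the first hypothesis of Theorem 1 alone. The traces and their costs are unchanged.

Our second contribution is a classification. An exponentially bounded weight works exactly when, after a rescaling, it lists the expected subforest counts of a random forest (Theorem 2). For weights that factor over vertex degrees, this means a Galton–Watson forest (Theorem 3). Such a weight works for all positive definite label kernels exactly when it comes from a continuous-time branching process, which one checks by inverting a single power series (Theorem 4). As a consequence, large degrees must be penalized with exponent at least \(3/2\), and (1) lies on this boundary (Theorem 5).

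Several ingredients have earlier sources. Obtaining a kernel by averaging over a hidden common ancestor is Watkins's idea ([9]). Lemma 1 is the forest version of the infiltration product of words ([10]). Theorem 2 is an analogue of the characterizations of correlation functions of point processes ([11], [12]), and the pinning of vertices in its proof is in the spirit of flag algebras ([13]). Products over degrees are familiar from the marginals of Lévy trees ([14]).

## 2. Notations

A *forest* is a finite, possibly empty, sequence of rooted ordered trees. A *shape* is an unlabeled forest, taken up to isomorphism. There are \(C_n\le4^n\) shapes with \(n\) vertices. For a forest \(s\), we write \(V_s\) for its vertex set, \(|s|\) for its size, \(r(s)\) for its number of roots, and \(\deg v\) for the number of children of \(v\). An *antichain* is a set of vertices none of which is an ancestor of another.

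For \(H\subseteq V_s\), the shape \(s[H]\) is obtained by restricting the ancestor order and the left-to-right order to \(H\). An *embedding* is an injection that preserves both orders; labels are ignored. An embedding of a given forest is determined by its image. We let \(\binom Ss\) denote the number of embeddings of \(s\) into \(S\).

A *setting* consists of a finite alphabet \(\Sigma\) with \(|\Sigma|\ge2\), a metric \(\gamma\) on \(\Sigma\cup\{\bullet\}\), and a number \(\lambda>0\). Here \(\bullet\notin\Sigma\) is the null label. A setting determines a matrix \(k\) and a vector \(h\) by
\[
k(a,b)=e^{-\lambda\gamma(a,b)},\qquad h(a)=e^{-\lambda\gamma(a,\bullet)}\qquad(a,b\in\Sigma).
\]
As in [1], "positive definite" allows singular Gram matrices. A setting is *admissible* if \(k\) is positive definite, and *regular* if \(k\) is also invertible. In a regular setting we put
\[
\theta=h^{\mathsf T}k^{-1}h>0 .
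\]
The restriction of any setting to two letters is regular, because \(k(a,a)=1\) and \(0<k(a,b)<1\) for \(a\ne b\). A Gram matrix involves only finitely many labels, so the results for admissible settings also cover infinite alphabets.

## 3. Weighted Alignments

This section defines the objects to be summed and the weights that they receive.

### 3.1 Alignments and Traces

**Definition 1:** An *alignment* of labeled forests \(x\) and \(y\) is a triple \(\sigma=(s,i,j)\), where \(s\) is a shape and \(i:x\to s\), \(j:y\to s\) are embeddings whose images cover \(V_s\). Its *trace* is the partial map \(j^{-1}\circ i\). Its cost is \(\gamma(\sigma)=\sum_{v\in V_s}\gamma(a_v,b_v)\), where \(a_v\) and \(b_v\) are the labels of \(i^{-1}(v)\) and \(j^{-1}(v)\), and a missing preimage has the label \(\bullet\).

We denote the set of alignments by \(\mathcal A_{x,y}\). The tree alignment distance is \(d(x,y)=\min_{\sigma\in\mathcal A_{x,y}}\gamma(\sigma)\). For trees \(x\) and \(y\), one usually requires \(s\) to be a tree. Allowing forests adds only the two alignments that place \(x\) and \(y\) side by side, and changes neither the traces nor the distance.

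**Lemma 1:** For every shape \(S\), the pairs of embeddings \(\phi:x\to S\), \(\phi':y\to S\) correspond bijectively to the pairs of an alignment \((s,i,j)\in\mathcal A_{x,y}\) and an embedding \(\epsilon:s\to S\), through \(\phi=\epsilon\circ i\) and \(\phi'=\epsilon\circ j\). In particular,
\[
\binom Sx\binom Sy=\sum_{(s,i,j)\in\mathcal A_{x,y}}\binom Ss .
\]

**Proof.** The image of \(\epsilon\) must be \(H=\phi(V_x)\cup\phi'(V_y)\). This determines \(s=S[H]\), and then \(\epsilon\), \(i\) and \(j\). □

### 3.2 Weights

**Definition 2:** A *weight* is a positive function \(w\) on shapes such that \(w(\emptyset)=1\) and \(w(s)\le c^{|s|}\) for some constant \(c\ge1\).

**Definition 3:** A *degree weight* is a positive sequence \(f\) such that \(f(0)=1\) and \(f(n)\le c^n\) for some \(c\ge1\). We put
\[
w_f(s)=f(r(s))\prod_{v\in V_s}f(\deg v),\qquad A(t)=\sum_{n\ge0}f(n)t^n .
\]

Since \(r(s)+\sum_v\deg v=|s|\), the function \(w_f\) is a weight.

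### 3.3 Examples

(1) The *Catalan weight* is \(f(n)=C_{n-1}\) for \(n\ge1\). It is the weight used in Eq. (1).

(2) For \(\alpha<2\), let \(f_\alpha(0)=f_\alpha(1)=1\) and
\[
f_\alpha(n)=\prod_{j=2}^n\Bigl(1-\frac\alpha j\Bigr)=\frac{\Gamma(n+1-\alpha)}{\Gamma(2-\alpha)\,n!}\sim\frac{n^{-\alpha}}{\Gamma(2-\alpha)} .
\]
The weight \(f_0\equiv1\) counts every alignment once. The weight \(f_{3/2}(n)=C_{n-1}/4^{n-1}\) is a rescaled Catalan weight.

## 4. Weighted Alignment Kernels

### 4.1 Definitions and Main Theorems

**Definition 4:** The *weighted alignment kernel* of a weight \(w\) is
\[
K_w(x,y)=\sum_{\sigma=(s,i,j)\in\mathcal A_{x,y}}w(s)\,e^{-\lambda\gamma(\sigma)} .
\]
We write \(K_f\) for \(K_{w_f}\).

This kernel still represents the distance. Let \(n=|x|+|y|\). An alignment is determined by a shape with at most \(n\) vertices and a 3-coloring of its vertices, so \(|\mathcal A_{x,y}|\le\sum_{m\le n}12^m\le13^n\). If \(c^{-|s|}\le w(s)\le c^{|s|}\), as in the examples of 3.3, it follows that
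\[
\Bigl|\,d(x,y)+\frac1\lambda\log K_w(x,y)\Bigr|\le\frac{(|x|+|y|)\log(13c)}{\lambda}.
\]
The error has the same order as the one given in [1] for strings.

**Theorem 2:** In a regular setting, \(K_w\) is positive definite on forests if and only if there is a random shape \(S\) such that
\[
\theta^{|s|}w(s)=\mathbb E\binom Ss\quad\text{for all shapes } s. \tag{2}
\]

**Theorem 3:** For a degree weight \(f\) and a regular setting, the following are equivalent.

1. \(K_f\) is positive definite on trees.
2. \(K_f\) is positive definite on forests.
3. Some probability generating function \(g\), with radius of convergence greater than 1, satisfies
\[
A(\theta t)=g\bigl(t+A(\theta t)\bigr)\quad\text{near }t=0. \tag{3}
\]

In this case, (2) holds for the subcritical Galton–Watson tree with offspring generating function \(g\), with its root removed.

The next theorem identifies the degree weights for which Theorem 1 holds without transitivity. Since \(A(0)=1\) and \(A'(0)=f(1)>0\), the function \(A\) has an analytic inverse \(A^{-1}\) near 1.

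**Theorem 4:** For a degree weight \(f\), the following are equivalent.

1. \(K_f\) is positive definite on trees in every admissible setting.
2. There are numbers \(q_n\ge0\) \((n=0,2,3,\ldots)\) such that \(\sum q_na^n\) has radius of convergence greater than 1 and
\[
-A^{-1}(a)=\sum_{n\ne1}q_n(a^n-a)\quad\text{near }a=1. \tag{4}
\]

The right-hand side of (4) is the generator of the branching process in which an individual is replaced by \(n\) individuals at rate \(q_n\).

**Theorem 5:** If \(K_f\) is positive definite on trees in some setting, then \(A\) has a finite radius of convergence \(R\), and
\[
\sum_{m\ge n}f(m)R^m=O(n^{-1/2}). \tag{5}
\]
Moreover, \(K_{f_\alpha}\) is positive definite in every admissible setting if \(3/2\le\alpha<2\), and in no setting if \(\alpha<3/2\).

### 4.2 Proof of Theorem 2

**Sufficiency.** By the Cauchy–Schwarz inequality,
\[
(h^{\mathsf T}u)^2\le\theta\,u^{\mathsf T}ku\qquad(u\in\mathbb R^\Sigma). \tag{6}
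\]
Hence \(k/\theta-hh^{\mathsf T}/\theta^2\) is a covariance matrix, and there is a Gaussian vector \(Z\in\mathbb R^\Sigma\) with \(\mathbb EZ(a)=h(a)/\theta\) and \(\mathbb E[Z(a)Z(b)]=k(a,b)/\theta\). Attach independent copies \(Z_v\) to the vertices of \(S\). For a forest \(x\) with labeling \(\ell\), put
\[
\Phi_x=\sum_{\phi:x\to S}\ \prod_{v\in V_x}Z_{\phi(v)}(\ell(v)),
\]
where \(\phi\) runs over the embeddings. Lemma 1 gives
\[
\mathbb E[\Phi_x\Phi_y\mid S]=\sum_{\sigma=(s,i,j)\in\mathcal A_{x,y}}\binom Ss\theta^{-|s|}e^{-\lambda\gamma(\sigma)} .
\]
By (2), each \(\Phi_x\) is square integrable and \(K_w(x,y)=\mathbb E[\Phi_x\Phi_y]\). Thus \(K_w\) is positive definite.

**Necessity.** We extend \(K_w\) bilinearly to finite linear combinations of labeled forests. A forest whose vertices carry vectors \(u_v\in\mathbb R^\Sigma\) stands for the combination of all its labelings \(\ell\), with coefficients \(\prod_vu_v(\ell(v))\). This device lets us force chosen vertices to be matched.

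**Lemma 2:** In a regular setting, there are \(\xi,\eta\in\mathbb R^\Sigma\) with the following property. For forests \(x,y\) labeled by \(\{\xi,\eta\}\), the value \(K_w(x,y)\) is the sum of \(\theta^{|s|}w(s)\) over the alignments in which the \(\eta\)-vertices of \(x\) and those of \(y\) have the same image.

**Proof.** Neither \(\mathcal A_{x,y}\) nor \(w\) depends on labels. Hence, in each alignment, a matched pair with vectors \(u,u'\) contributes the factor \(u^{\mathsf T}ku'\), and an unmatched vertex contributes \(h^{\mathsf T}u\). Let \(\xi=k^{-1}h\). Since \(|\Sigma|\ge2\), we can choose \(\eta\) with \(h^{\mathsf T}\eta=0\) and \(\eta^{\mathsf T}k\eta=\theta\). Then \(\xi^{\mathsf T}k\xi=h^{\mathsf T}\xi=\theta\) and \(\xi^{\mathsf T}k\eta=0\). A vertex of \(s\) therefore contributes 0 if it is the image of exactly one \(\eta\)-vertex, and \(\theta\) otherwise. □

*Step 1: a positive functional.* Let \(N_s\) be the function \(S\mapsto\binom Ss\) on shapes. These functions are linearly independent, as one sees by evaluating a relation at a smallest shape occurring in it. By Lemma 1, they span an algebra. It contains \(N_\emptyset=1\) and the size function \(N(S)=|S|\). Define a linear functional on this algebra by \(L(N_s)=\theta^{|s|}w(s)\).

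Fix a shape \(u\). Let \(X_m\) be the sum of all \(\{\xi,\eta\}\)-labeled forests that have \(m\) vertices labeled \(\xi\) and whose \(\eta\)-vertices induce \(u\). Call a triple \((H,I,I')\) of vertex sets of a shape \(s\) *good* if \(s[H]=u\), \(|I|=m\), \(|I'|=m'\), and \(I\cup I'\) is disjoint from \(H\). Let \(n(s)\) be the number of good triples that cover \(V_s\). By Lemma 2,
\[
K_w(X_m,X_{m'})=\sum_sn(s)L(N_s).
\]
The function \(\sum_sn(s)N_s\) counts all good triples of its argument, so it equals \(N_u\binom{N-|u|}m\binom{N-|u|}{m'}\). The polynomials \(\binom{t-|u|}m\) span \(\mathbb R[t]\). Positive definiteness therefore gives
\[
L\bigl(N_u\,p(N)^2\bigr)\ge0\qquad(p\in\mathbb R[t]).
\]
Hamburger's theorem ([15, Chap. 6]) states that a linear functional on \(\mathbb R[t]\) that is nonnegative on squares is integration against a positive measure on \(\mathbb R\). Hence there are positive measures \(\nu_u\) with \(\int p\,d\nu_u=L(N_up(N))\). We put \(\nu=\nu_\emptyset\).

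*Step 2: the measures live on the integers.* Call a signed measure *light* if its total variation integrates \(e^{\varepsilon|t|}\) for some \(\varepsilon>0\). Light measures are determined by their moments, since their Fourier transforms are analytic in a strip. A positive measure with the same moments as a light measure is itself light, as one sees by integrating the series of \(\cosh\varepsilon t\).

We have \(\sum_{|u|=n}N_u=\binom Nn\). With \(b=\max\{1,4c\theta\}\), this gives
\[
0\le L\Bigl(\binom Nn\Bigr)=\sum_{|u|=n}\theta^nw(u)\le b^n. \tag{7}
\]
Also, \(N^m=\sum_{n\le m}\mathrm{sur}(m,n)\binom Nn\), where \(\mathrm{sur}(m,n)\) counts the surjections from \(m\) points onto \(n\) points, and \(\sum_n\mathrm{sur}(m,n)\le m^m\). Hence \(L(N^m)\le(bm)^m\), and \(\nu\) is light. Comparing moments now yields
\[
\sum_{|u|=n}\nu_u=\binom tn\,\nu. \tag{8}
\]
In particular, every \(\nu_u\) is light, and \(\binom tn\ge0\) for all \(n\) and \(\nu\)-almost all \(t\).

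If \(t<0\), then \(\binom t1<0\). If \(t>0\) is not an integer, then \(\binom t{\lfloor t\rfloor+2}<0\). Thus \(\nu\) is concentrated on the nonnegative integers. By (8), \(\nu_u\) is concentrated on the integers \(n\ge|u|\).

*Step 3: the random shape.* Put \(\mu(s)=\nu_s(\{|s|\})\ge0\). For \(n\ge|u|\), we have
\[
\sum_{|s|=n}\binom suN_s=N_u\binom{N-|u|}{n-|u|},
\]
because both sides count the pairs \(H\subseteq H'\) in which \(H\) induces \(u\) and \(|H'|=n\). Multiplying by polynomials in \(N\), applying \(L\) and comparing moments, we obtain
\[
\sum_{|s|=n}\binom su\nu_s=\binom{t-|u|}{n-|u|}\nu_u .
\]
Evaluating at \(\{n\}\) and summing over \(n\ge|u|\) gives
\[
\sum_s\mu(s)\binom su=\nu_u(\mathbb R)=\theta^{|u|}w(u).
\]
The case \(u=\emptyset\) shows that \(\mu\) is a probability distribution, and (2) follows. □

### 4.3 Proof of Theorem 3

Put \(\tilde f(n)=\theta^nf(n)\) and \(B(t)=A(\theta t)\). Then \(\theta^{|s|}w_f(s)=w_{\tilde f}(s)\). The implication \(2\Rightarrow1\) is trivial.

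**Proof of \(3\Rightarrow2\).** Differentiating (3) gives \(g'(1)=\tilde f(1)/(1+\tilde f(1))<1\). Hence the Galton–Watson tree with offspring generating function \(g\) is almost surely finite. Let \(S\) be this tree without its root.

Fix a small \(t\ge0\). Let \(B_p(t)\) be the expectation of \(\sum_Ht^{|H|}\), where \(H\) runs over the antichains in the first \(p\) levels of \(S\). An antichain of a tree is either its root alone or an antichain below the root. Therefore \(B_0=1\) and \(B_{p+1}(t)=g(t+B_p(t))\). By (3) and induction, \(B_p(t)\le B(t)\).

The increasing limit \(\bar B\) is thus a convergent power series with \(\bar B(0)=1\) and \(\bar B=g(t+\bar B)\). Both \(t+B(t)\) and \(t+\bar B(t)\) are the local inverse of \(a\mapsto a-g(a)\) at \(a=1\), so \(\bar B=B\). In other words, the expected number of antichains of size \(n\) in \(S\) is \(\tilde f(n)\).

Let a shape \(s\) have \(n\ge1\) roots, with forests \(s_1,\ldots,s_n\) below them. An embedding of \(s\) into \(S\) consists of an antichain \(v_1,\ldots,v_n\), listed from left to right, and an embedding of each \(s_l\) strictly below \(v_l\). Name the potential vertices by their addresses, which are finite sequences of child indices. Given that a fixed antichain of addresses is present, the forests below these addresses are independent copies of \(S\). Hence
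\[
\mathbb E\binom Ss=\tilde f(n)\prod_{l=1}^n\mathbb E\binom S{s_l}.
\]
By induction on \(|s|\), this equals \(w_{\tilde f}(s)\), and Theorem 2 applies.

**Proof of \(1\Rightarrow3\).** For a \(\{\xi,\eta\}\)-labeled forest \(x\), let \(x^+\) be the tree obtained by adding a root labeled \(\eta\). In an alignment of \(x^+\) and \(y^+\) counted by Lemma 2, both roots go to the top vertex of the common image of the \(\eta\)-vertices. Removing that vertex gives a bijection onto the alignments counted for \(x\) and \(y\), and
\[
K_f(x^+,y^+)=\theta f(1)\,K_f(x,y).
\]
Thus \(K_f\) is positive definite on \(\{\xi,\eta\}\)-labeled forests. The necessity part of 4.2 used nothing more, so \(w_{\tilde f}(s)=\mathbb E\binom Ss\) for some random shape \(S\). We show that the generating function \(g\) of its number of roots satisfies (3).

For an antichain \(H\) of \(S\), let \(\mathrm{anc}(H)\) be the number of vertices that are proper ancestors of some member of \(H\). Put
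\[
G_n(z)=\mathbb E\sum_{H\text{ antichain},\ |H|=n}(1+z)^{\mathrm{anc}(H)} .
\]
This is a power series in \(1+z\) with nonnegative coefficients, and \(G_0=1\).

Every vertex set of \(S\) consists, in a unique way, of an antichain (the leaves of the induced shape) and a set of proper ancestors of that antichain. Hence, for \(0\le z<1/b\),
\[
G_n(z)=\sum_{s\text{ with }n\text{ leaves}}w_{\tilde f}(s)\,z^{|s|-n},
\]
which is finite by (7). Consequently, \(G_n\) is analytic in the disc \(|1+z|<1+1/b\).

A shape is a sequence of trees, and each tree is a single leaf or a root above a nonempty shape. For \(0\le z<1/b\), the formal series \(G=\sum_nG_n(z)t^n\) therefore satisfies
\[
G=B\bigl(t+z(G-1)\bigr). \tag{9}
\]
The coefficient of \(t^n\) in (9) is a polynomial identity in \(z,G_1,\ldots,G_n\). By analyticity, it also holds at \(z=-1\).

At \(z=-1\), only antichains of roots contribute, so \(G_n(-1)=\mathbb E\binom{r(S)}n\le G_n(0)=\tilde f(n)\). Hence \(g\) has radius of convergence greater than 1, and \(G=g(1+t)\) at \(z=-1\). Equation (9) becomes
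\[
g(a)=B(a-g(a))\quad\text{near }a=1.
\]
Differentiation gives \(g'(1)<1\), so \(t=a-g(a)\) is a local change of variable. We then have \(g(a)=B(t)\) and \(a=t+B(t)\), which is (3). □

### 4.4 Proof of Theorem 4

Put \(\psi=-A^{-1}\), so that \(\psi(1)=0\) and \(\psi'(1)=-1/f(1)<0\). Substituting \(v=A(\theta t)\), we see that (3) says exactly that \(g\) is the local inverse at 1 of
\[
J_\theta(v)=v-\psi(v)/\theta .
\]

**Proof of \(2\Rightarrow1\).** Extend \(\psi\) by the series (4), and choose \(v_*>1\) inside its disc of convergence with \(\psi'(v_*)<0\). As \(\psi\) is convex on \([0,v_*]\), it decreases there. Thus \(J_\theta\) is strictly increasing on \([0,v_*]\), and \(a_*=J_\theta(v_*)>1\). The equation \(J_\theta(v)=a\) is equivalent to
\[
v=\Psi_a(v),\qquad\text{where}\quad\Psi_a(v)=\frac{\theta a+\sum q_nv^n}{\theta+\sum q_n}.
\]
Let \(g_0=0\) and \(g_{p+1}(a)=\Psi_a(g_p(a))\). These are power series in \(a\) with nonnegative coefficients, and they increase coefficientwise. By induction, \(g_p(a_*)\le v_*\). Their limit \(g\) therefore converges on \([0,a_*]\) and satisfies \(J_\theta(g(a))=a\) there. In particular, \(g(1)=1\). So \(g\) meets condition 3 of Theorem 3 for the given \(\theta\), which settles the regular settings.

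The sufficiency proofs in 4.2 and 4.3 use only that \(k\) is positive definite and invertible and that \(h\ne0\). If \(k\) is singular, we apply them to \(k+\varepsilon I\) and let \(\varepsilon\to0\). This is legitimate because each kernel value is a polynomial in the entries of \(k\) and \(h\).

**Proof of \(1\Rightarrow2\).** We first show that \(\theta\) is unbounded over regular settings, borrowing an example from the theory of magnitude ([16]). Let \(\Sigma\) be the complete bipartite graph \(K_{2,3}\) with its path metric. Let \(\gamma(a,\bullet)=1\) and \(p=e^{-\lambda}\).

The matrix \(k\) acts as \(1-p^2\) on the vectors that sum to zero on each side. If \(u\) equals \(\beta\) on the smaller side and \(\beta'\) on the larger, then
\[
u^{\mathsf T}ku=2(1+p^2)\beta^2+12p\beta\beta'+3(1+2p^2)\beta'^2 .
\]
This form has determinant \(6(1-p^2)(1-2p^2)\), so the setting is regular for \(p<1/\sqrt2\). Take \((\beta,\beta')=(\sqrt2,-1)\) and let \(p\uparrow1/\sqrt2\). Then \(u^{\mathsf T}ku\to0\), while \(h^{\mathsf T}u=p(2\sqrt2-3)\) stays away from 0. By (6), \(\theta\to\infty\).

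By Theorem 3, the local inverse \(g_\theta\) of \(J_\theta\) is a probability generating function along a sequence \(\theta\to\infty\). Choose \(\delta>0\) such that \(\psi\) is analytic on the closed disc \(|v-1|\le2\delta\). For large \(\theta\) and \(|a-1|<\delta\), the map \(v\mapsto a+\psi(v)/\theta\) is a contraction of this disc. Its fixed point continues \(g_\theta\) analytically to \(|a-1|<\delta\), and tends uniformly to \(a\) as \(\theta\to\infty\).

Pringsheim's theorem ([17, Theorem IV.6]) states that a power series with nonnegative coefficients is singular at its radius of convergence, if that radius is finite. Hence \(g_\theta\) has radius at least \(1+\delta\). Let \(q_n^\theta\ge0\) be \(\theta\) times the \(n\)th coefficient of \(g_\theta\). Uniformly on \(|a-1|<\delta\),
\[
\sum_{n\ne1}q_n^\theta(a^n-a)=\theta\bigl(g_\theta(a)-a\bigr)=\psi(g_\theta(a))\longrightarrow\psi(a).
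\]
The second derivatives at \(a_1=1+\delta/2\) are bounded, so \(q_n^\theta\le Ma_1^{-n}\) for \(n\ge2\), with \(M\) independent of \(\theta\). The first derivatives at 1 are bounded, so \(q_0^\theta\) is bounded too. Along a subsequence every \(q_n^\theta\) converges, and dominated convergence gives (4). □

### 4.5 Proof of Theorem 5

We restrict the setting to two letters, so that it is regular. Theorem 3 gives \(B(t)=g(t+B(t))\) near 0, where \(B(t)=A(\theta t)\). Both sides are power series in \(t\) with nonnegative coefficients, so the identity holds for all \(0\le t<R/\theta\).

On this interval, \(a(t)=t+B(t)\) is strictly increasing and \(g(a(t))\) is finite. Hence \(a(t)\) stays in the open disc of convergence of \(g\). Put \(F(a)=a-g(a)\). Then \(F(a(t))=t\), and so \(F'(a(t))>0\). The function \(g\) is not affine, since otherwise \(B\) would be affine, contrary to \(f(2)>0\). Thus \(\beta=g''(1)>0\), and \(F''\le-\beta\) on the range of \(a\).

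For \(0\le t<t'<R/\theta\), Taylor's formula at \(a(t')\) gives
\[
t'-t\ge\frac\beta2\bigl(a(t')-a(t)\bigr)^2 .
\]
Since \(a(t')-a(t)\ge t'-t\), we get \(R/\theta\le2/\beta\). We also have \(a(t')-a(t)\ge B(t')-B(t)\). Taking \(t=(1-1/n)R/\theta\) and letting \(t'\uparrow R/\theta\), we obtain
\[
\sum_mf(m)R^m\Bigl(1-\bigl(1-\tfrac1n\bigr)^m\Bigr)\le\frac{2}{\beta\sqrt n}.
\]
For \(m\ge n\), the last factor on the left is at least \(1-1/e\). This proves (5).

For \(f_\alpha\), we have \(R=1\), and the tail in (5) is infinite or of order \(n^{1-\alpha}\). Hence (5) fails if \(\alpha<3/2\).

Now let \(3/2\le\alpha<2\), and put \(\rho=1/(\alpha-1)\in(1,2]\). The binomial series gives \(A(t)=1+\rho\bigl(1-(1-t)^{1/\rho}\bigr)\), and therefore
\[
-A^{-1}(a)=(\alpha-a/\rho)^{\rho}-1 .
\]
This function vanishes at 1, and its Taylor series at 0 has radius at least \(\alpha\rho>1\). Its constant term is positive. For \(n\ge2\), its \(n\)th coefficient is a positive multiple of \((-1)^n\binom\rho n\ge0\). It thus has the form (4), and Theorem 4 applies. □

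### 4.6 Examples

(1) *The Catalan weight.* The Catalan recurrence reads \(A-1=t+(A-1)^2\). Hence
\[
-A^{-1}(a)=2(1-a)+(a^2-a).
\]
This is the generator of the process with death rate 2 and splitting rate 1. By Theorem 4, the kernel of Eq. (1) is positive definite in every admissible setting. In particular, it is positive definite at every \(\lambda>0\) for the unit, \(\ell_1\) and \(\ell_2\) costs considered in [1].

(2) *The Schröder weight.* Let \(f=1,1,2,6,22,\ldots\) be defined by \(A-1=tA+(A-1)^2\). Then \(-A^{-1}(a)=a-3+2/a\). This has a pole at 0, so (4) fails, and \(K_f\) is indefinite in some admissible setting.

On the other hand, (3) holds for \(\theta=1\) with \(g(a)=2/(3-a)\). Keeping each vertex of the corresponding forest independently with probability \(\theta\) gives (2) for every \(\theta\le1\). For unit costs and \(p=e^{-\lambda}\), we have \(\theta=|\Sigma|p^2/(1+(|\Sigma|-1)p)<1\). Thus \(K_f\) is positive definite for unit costs at every \(\lambda\). This shows that the conditions of Theorems 3 and 4 differ.

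### 4.7 Computational Complexity

**Theorem 6:** Let \(x\) and \(y\) be trees in which every vertex has at most \(D\ge1\) children. Given \(k\), \(h\) and \(f(0),\ldots,f(2D)\), the value \(K_f(x,y)\) can be computed with \(O(|x||y|D^3)\) additions and multiplications of nonnegative numbers.

**Proof.** We adapt the decomposition of [2]. Add a virtual parent above each of the two roots. Let \(u\) and \(v\) be vertices of \(x\) and \(y\), possibly virtual, with children \(u_1,\ldots,u_p\) and \(v_1,\ldots,v_q\). Let \(x_u[i,i']\) be the forest of the subtrees at \(u_{i+1},\ldots,u_{i'}\), and put \(x_u=x_u[0,p]\). Define \(y_v[j,j']\) and \(y_v\) likewise.

Define a matrix \(T\) indexed by \(\{0,\ldots,p\}\times\{0,\ldots,q\}\). Its entry from \((i,j)\) to \((i',j')\) is zero unless \(i\le i'\) and \(j\le j'\). In that case, it is the sum of the applicable terms below, where vertices stand for their labels:
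\[
\begin{array}{ll}
k(u_{i'},v_{j'})\,K_f(x_{u_{i'}},y_{v_{j'}}) & \text{if } i'=i+1\text{ and } j'=j+1,\\[2pt]
h(u_{i'})\,K_f(x_{u_{i'}},y_v[j,j']) & \text{if } i'=i+1,\\[2pt]
h(v_{j'})\,K_f(x_u[i,i'],y_{v_{j'}}) & \text{if } j'=j+1.
\end{array}
\]
An alignment with \(n\) trees cuts both forests into \(n\) consecutive, possibly empty, runs of whole trees. The root of each of its trees comes from both forests, from the first only, or from the second only. These are the three cases above. Below that root lies an arbitrary alignment of the remaining vertices, whose weight already includes the degree factor of the root. Hence
\[
K_f(x_u[i,i'],y_v[j,j'])=\sum_{n=0}^{p+q}f(n)\,T^n\bigl((i,j),(i',j')\bigr).
\]

We process the pairs \((u,v)\) from the leaves upward. The recursion needs only values in which one argument is a full list of children. These lie in the \(p+q+1\) rows with \(i=0\) or \(j=0\). Each row takes \(p+q\) vector–matrix products, and \(T\) has \(O((p+1)(q+1)D)\) nonzero entries. The pair \((u,v)\) therefore costs \(O((p+1)(q+1)D^3)\). Summing over all pairs gives the claim. □

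The algorithm of [2] for the distance itself takes \(O(|x||y|D^2)\) time, so the kernel costs one more factor of \(D\).

## 5. Conclusions

The less-constrained distance has positive definite alignment kernels, although its traces are not transitive and it violates the triangle inequality. Together with [1], this gives a positive definite soft-minimum kernel for each of the six distances surveyed there. The degree weights that work are exactly those generated by subcritical branching processes, and the Catalan weight attains the smallest possible exponent \(3/2\).

The sufficient conditions also apply to unlabeled trees. The necessity proofs use two labels, and we do not know whether the threshold stays at \(3/2\) for a single label. We report no experiments, so the accuracy of these kernels in classification tasks remains to be measured.

## Appendix: Weights of Exponential Range Are Unavoidable

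The cost of an alignment depends only on its trace. The kernel of Eq. (1) therefore has the form
\[
K_W(x,y)=\sum_\tau W(x,y,\tau)\,e^{-\lambda\gamma(\tau)},
\]
with \(1\le W\le52^{|x|+|y|}\). The next theorem shows that an exponential range is needed, even for weights that have no product structure. The kernel of [1] is the case \(W\equiv1\).

**Theorem 7:** Let \(W(x,y,\tau)>0\) depend only on the trace \(\tau\) and the shapes of the trees \(x\) and \(y\). Let \(W_{\max}\) and \(W_{\min}\) be its extreme values on trees with at most \(n\) vertices. If \(K_W\) is positive definite in some setting, then there is an integer \(m\) such that, for all \(n\ge1\),
\[
W_{\max}/W_{\min}\ge2^{\lfloor(n-1)/(2m)\rfloor}.
\]

**Proof.** Restrict the setting to two letters. Put \(m=\lceil4(1+1/\theta)\rceil\) and \(l=\lfloor(n-1)/(2m)\rfloor\). We use the labels \(\xi,\eta\) of Lemma 2. By the same computation, a trace contributes \(W\theta^{|x|+|y|-|\tau|}\) if it matches the \(\eta\)-vertices of \(x\) bijectively with those of \(y\), and 0 otherwise.

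Let \(x_0\) be a root with \(l\) consecutive blocks of \(2m-1\) leaves, all labeled \(\eta\), and put \(n_0=|x_0|\). For \(I\in\{1,\ldots,m\}^l\), obtain \(x_I\) by inserting, in each block \(j\), a \(\xi\)-vertex as the parent of the leaves \(I_j,\ldots,I_j+m-1\). Then \(|x_I|=1+2ml\le n\). Every contributing trace between these trees is the identity on the \(\eta\)-vertices.

Suppose that \(I_j\ne I'_j\). The two inserted vertices of block \(j\) are both ancestors of its \(m\)th leaf. In a contributing alignment, their images would be comparable or equal, so their leaf sets would be nested. These sets are distinct and have the same size, which is a contradiction. Hence \(K_W(x_I,x_{I'})=0\) for \(I\ne I'\).

Between two copies of \(x_I\), each \(\xi\)-vertex is matched to its own copy or left unmatched. We thus have
\[
0<K_W(x_I,x_I)\le W_{\max}\theta^{n_0}(\theta+\theta^2)^l,\qquad K_W(x_0,x_I)\ge W_{\min}\theta^{n_0+l},
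\]
and \(K_W(x_0,x_0)\le W_{\max}\theta^{n_0}\). Bessel's inequality gives
\[
\sum_I\frac{K_W(x_0,x_I)^2}{K_W(x_I,x_I)}\le K_W(x_0,x_0).
\]
Therefore \((W_{\max}/W_{\min})^2\ge\bigl(m\theta/(1+\theta)\bigr)^l\ge4^l\). □
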